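# The Limit of Local Linear Satisfiability Preserving Assignments on Random Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear form of satisfiability preserving assignments replaces each constraint by a convex inner approximation in $\mathbb R^n$ and looks for a common point. We ask how far this method reaches when the convex set for a constraint is chosen without looking at the other constraints. For random $k$-SAT we determine the answer up to a constant factor. For $k\ge3$, every choice of convex sets fails with high probability above clause density $(2^k-2)/(k-1)$. For $k\ge22$, an explicit choice, with coefficients $3$ and $-1$, succeeds up to density $2^k/(2ek)$. The same two bounds hold for repeated linear autark reduction with weights that are fixed clause by clause. Thus the best local weights are exponentially stronger than unit weights, but remain a factor of order $\log k$ below known combinatorial algorithms. The upper bound comes from a Helly-type inequality for faces of the cube, which applies to arbitrary Boolean constraints.

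## 1 Introduction

A basic way to simplify an instance of the constraint satisfaction problem (CSP) is to substitute a partial assignment that does not change its satisfiability. For the Boolean satisfiability problem (SAT), the standard examples are the autark assignments of Monien and Speckenmeyer [19], which satisfy every clause that they touch. Finding one is NP-hard. Kullmann [14] therefore introduced linear autark assignments, which are sign patterns of solutions of a homogeneous linear system with one inequality per clause. Repeatedly finding them, with unit weights, defines the class LinAut [14, 22].

Kimura and Makino [13] recast this method geometrically. They read a vector of $\mathbb R^n$ as a partial assignment, and asked which convex cones are good inner approximations of the satisfiability preserving assignments. They proved that for a CNF it suffices to use one weighted inequality per clause. This leaves the choice of the weights open. If the weights may depend on the whole formula, then every satisfiable formula has good ones [15], but finding them amounts to solving the formula. The algorithm of [13] is *local* instead: it attaches a cone to each constraint separately and intersects the cones. We study how powerful the best local choice is.

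We measure this on random $k$-SAT with $n$ variables and $\alpha n$ clauses, as Franco and Van Gelder [7] did for other tractable classes. The pure literal rule works up to a density $\alpha$ of order $(\log k)/k$ [18]. Unit clause heuristics reach order $2^k/k$ [4], and Coja-Oghlan's algorithm reaches $(1-o_k(1))2^k(\ln k)/k$ [5]. For $k=3$, a greedy algorithm reaches $3.52$ [12]. Low-degree algorithms fail at a constant multiple of $2^k(\ln k)/k$ [2]. To our knowledge, the only previous upper bound valid for all local linear forms is the satisfiability threshold, which is about $2^k\ln2$.

### The results in this paper

We prove the following statements about random $k$-SAT with fixed $k\ge3$.

(1) Whatever convex inner approximation is attached to each clause, the sets have a common point with only exponentially small probability if $\alpha>(2^k-2)/(k-1)$. There is a corresponding bound for every Boolean predicate with random literals.

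(2) If $k\ge22$ and $\alpha\le 2^k/(2ek)$, then one explicit linear program finds a satisfying assignment with high probability. It gives weight $3$ to each positive literal of a clause and weight $1$ to the first two negative literals.

(3) Repeatedly finding linear autark assignments, with the same local weights in every round, does not pass the bound in (1). With unit weights it does not pass density $2$.

Hence the limit of the method is $\Theta(2^k/k)$. For $k=3$ the bound in (1) is $3$, so no local linear form matches the greedy algorithm. For large $k$ the method fails well inside the range where almost all solutions are still connected by single flips [23]. We do not determine the leading constant, which lies between $1/(2e)$ and $1$. Our bounds do not concern relaxations followed by rounding, or weights computed from several clauses.

The main step is (1). Its closest predecessors are the optimal fractional Helly theorem of Kalai [10] and Eckhoff [6] and its colorful versions, due to Bulavka, Goodarzi and Tancer [3] and McGinnis [17]; see also [11]. We borrow Kalai's idea of comparing the span of the intersecting tuples with generic subspaces. Those theorems use a single dimension parameter, and applied in $\mathbb R^n$ they give only $\alpha\le2^k$. We use instead that a convex set meets the orthants in a contractible pattern, a fact from the theory of lopsided sets [1, 16]. This lets us treat each dimension separately and exploit that a partial assignment with more unassigned variables fails more clauses. The proof of (3) uses a lemma of Friedgut [8], a pinning argument in the spirit of [20], and a cycle-breaking argument as in [9].

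## 2 Local linear forms and their limits

We follow the notation of [13]. A partial assignment is a vector $\tau\in\{0,1,*\}^n$. We regard it as a face of the cube $[0,1]^n$, whose dimension is the number of stars. It is *satisfiable* for a constraint $c$ if all its extensions satisfy $c$, and $P_{\rm sat}(c)$ denotes the set of these partial assignments.

A vector $y\in\mathbb R^n$ represents the partial assignment whose $j$th entry is $1$, $0$ or $*$ according as $y_j$ is positive, negative or zero. For $K\subseteq\mathbb R^n$, let $P(K)$ be the set of partial assignments represented in $K$. For a set $P$ of partial assignments, let $R(P)$ be the set of vectors representing its members. The set $R(P_{\rm sat}(c))$ is open.

**Definition 1.** *A* local form *assigns to each possible constraint $c$ on $n$ variables a convex set $K_c\subseteq R(P_{\rm sat}(c))$. It is* feasible *for an instance $c_1,\dots,c_m$ if $K_{c_1}\cap\dots\cap K_{c_m}\neq\emptyset$.*

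A common point gives a solution of the instance. The set $K_c$ may depend arbitrarily on $n$ and on $c$, including the names and the order of its variables. It need not be polyhedral or efficiently computable.

**Definition 2.** *A* weight rule *assigns to each clause $c$ a nonzero row vector $w(c)$ such that $w(c)_j>0$ only if $x_j\in c$, and $w(c)_j<0$ only if $\overline x_j\in c$. The rule is* full *if $w(c)_j\ne0$ for every variable of $c$, and* simple *if all these entries are $\pm1$. A CNF is* strictly feasible *for $w$ if some $y$ satisfies $w(c)y>0$ for all its clauses $c$.*

A weight rule defines the local form $K_c=\{y\mid w(c)y>0\}$.

Next we describe repeated autark reduction. For a CNF $\psi$ and $X\subseteq[n]$, let $\psi[X]$ consist of the clauses whose variables all lie in $X$.

**Definition 3.** *Let $w$ be a full rule. A* step from $X$ *is a vector $y$ with $\operatorname{supp}(y)\subseteq X$ and $w(c)y\ge0$ for all $c\in\psi[X]$. It leads to the set $X\setminus\operatorname{supp}(y)$. A* run *is a sequence of steps starting from $[n]$. We say that $w$* solves *$\psi$ if some run ends at $\emptyset$.*

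Each step is an autark assignment of $\psi[X]$, so a run that ends at $\emptyset$ produces a solution. By [13, Theorem 4(ii)], full rules dominate all clause-by-clause approximations of autark assignments by closed polyhedral cones.

**Example 1.** *For the simple rule, $(x_1\vee\overline x_2)(\overline x_1\vee x_2)$ is solved by the step $(1,1)$, but it is not strictly feasible.*

Let $f:\{0,1\}^k\to\{0,1\}$ be a predicate that is not identically $1$. A *random $f$-instance of density $\alpha$* has $\lfloor\alpha n\rfloor$ independent constraints. Each applies $f$ to a uniformly random ordered list of $k$ literals on distinct variables. When $f$ is the disjunction, we speak of a *random $k$-CNF*. Throughout, $k$ and $\alpha$ are fixed and $n\to\infty$, and "w.h.p." means with probability $1-o(1)$.

Choose $\tau\in\{0,1,*\}^k$ with independent entries, equal to $*$ with probability $t$ and to each of $0,1$ with probability $(1-t)/2$. Let $q_f(t)$ be the probability that $\tau$ is not satisfiable for $f$. This function is continuous and positive on $[0,1]$.

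**Theorem 1.** *Suppose that*
$$\alpha>\int_0^1\frac{dt}{q_f(t)}.$$
*Then there is $\kappa=\kappa(f,\alpha)>0$ such that, for all large $n$, every local form is feasible for a random $f$-instance of density $\alpha$ with probability at most $e^{-\kappa n}$.*

**Example 2.** *For clauses, $q_f(t)=((1+t)/2)^k$, and the integral equals $(2^k-2)/(k-1)$ for $k\ge2$. For the 0-1 inequality stating that at least $r$ of $k$ literals are true, $q_f(t)=\Pr[\mathrm{Bin}(k,(1-t)/2)<r]$.*

By a union bound, Theorem 1 also rules out choosing the form, after seeing the instance, from a fixed list of $e^{\kappa n/2}$ forms.

**Theorem 2.** *Let $k\ge22$ and $\alpha\le2^k/(2ek)$. Let $w^*$ give the coefficient $3$ to each positive literal of a clause, $-1$ to its first two negative literals (or to all of them, if there are fewer), and $0$ to the others. Then a random $k$-CNF of density $\alpha$ is w.h.p. strictly feasible for $w^*$. The same holds for the full rule that gives the remaining negative literals the coefficient $-(10k)^{-n}$.*

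**Theorem 3.** *Let $k\ge3$, and let $w$ be a full rule, which may depend on $n$. Suppose that a random $k$-CNF of density $\alpha_0$ is strictly feasible for $w$ with probability $e^{-\Omega(n)}$. Then for every $\alpha>\alpha_0$, w.h.p. $w$ does not solve a random $k$-CNF of density $\alpha$.*

We prove these theorems in Sections 3, 4 and 5. Together they give the following.

**Corollary 1.** *Let $\alpha_k$ be the supremum of the densities at which some local form is w.h.p. feasible for a random $k$-CNF. Let $\alpha_k'$ be the supremum of the densities at which some full rule w.h.p. solves it. Then*
$$\frac{2^k}{2ek}\ \le\ \alpha_k,\ \alpha'_k\ \le\ \frac{2^k-2}{k-1},$$
*where the upper bound holds for $k\ge3$ and the lower bound for $k\ge22$. For $k\ge3$, the simple rule w.h.p. does not solve a random $k$-CNF of density greater than $2$.*

*Proof.* The upper bounds follow from Theorems 1 and 3. The lower bounds follow from Theorem 2, since a full rule solves every CNF that is strictly feasible for it.

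For the simple rule, negating all literals of a clause negates its row and preserves the distribution. Now $m$ hyperplanes through the origin cut $\mathbb R^n$ into at most $2\sum_{i<n}\binom{m-1}{i}$ regions. So, as in Wendel's argument [24], the probability of strict feasibility is at most $\Pr[\mathrm{Bin}(m-1,1/2)<n]$. This is $e^{-\Omega(n)}$ at densities above $2$, and Theorem 3 applies. □

## 3 A Helly-type inequality for convex inner approximations

In this section, $U$ is an arbitrary finite indexed family of Boolean constraints on $n$ variables. For a face $\tau$, let $S(\tau)=\{u\in U\mid\tau\in P_{\rm sat}(u)\}$, and put
$$q_i=\min_{\dim\tau\ge i}\frac{|U\setminus S(\tau)|}{|U|}\qquad(i=0,\dots,n).$$
Fix labels $d_1,\dots,d_m\in\{0,\dots,n\}$. We call $I\subseteq[m]$ *rich* if, for every $i=0,\dots,n$, at least $i+1$ elements $p\in I$ have $d_p\le i$. Let $\mathbf I$ be the random set that contains each $p\in[m]$ independently with probability $q_{d_p}$.

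**Theorem 4.** *For $p\in[m]$ and $u\in U$, let $K_{p,u}\subseteq R(P_{\rm sat}(u))$ be convex. If $u_1,\dots,u_m$ are independent and uniform in $U$, then*
$$\Pr\Big[\bigcap_{p=1}^mK_{p,u_p}\ne\emptyset\Big]\ \le\ \Pr[\,\mathbf I\text{ is not rich}\,].\tag{1}$$

Before the proof, we note that equality can hold.

**Example 3.** *Let $n=1$ and $U=\{x_1,\overline x_1\}$, with the two open half-lines as convex sets. Then $q_0=1/2$ and $q_1=1$. With labels $0,\dots,0,1$, both sides of* (1) *equal $2^{1-m}$.*

We may assume that all the sets $K_{p,u}$ are open. Indeed, choose a common point for each tuple that has one. Replace $K_{p,u}$ by a small open neighborhood of the convex hull of the chosen points that it contains. This hull is compact and $R(P_{\rm sat}(u))$ is open, so the new set is again an inner approximation. The left side of (1) does not decrease.

Convexity enters only through the next lemma, which is known [1, 16]. We call a complex *acyclic* if it has the real homology of a point.

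**Lemma 1.** *If $K\subseteq\mathbb R^n$ is nonempty, open and convex, then $P(K)$ is an acyclic subcomplex of the cube.*

*Proof.* Since $K$ is open, $P(K)$ is closed under replacing a star by $0$ or $1$. So it is a subcomplex. We use induction on $n$, the case $n=0$ being trivial. Let $K^-$, $K^0$ and $K^+$ be the projections to $\mathbb R^{n-1}$ of the parts of $K$ with $y_n<0$, $y_n=0$ and $y_n>0$. They are open and convex, and
$$P(K)=\big(P(K^-)\times\{0\}\big)\cup\big(P(K^0)\times[0,1]\big)\cup\big(P(K^+)\times\{1\}\big).$$
If $K^0$ is empty, then by convexity exactly one of $K^-,K^+$ is nonempty, and we are done. Otherwise $K^0\subseteq K^-\cap K^+$. The three pieces are then acyclic and are glued along two copies of $P(K^0)$. The Mayer–Vietoris sequence shows that their union is acyclic. □

For each $p$, choose a subspace $W_p\subseteq\mathbb R^U$ of dimension $r_p=q_{d_p}|U|$ in which every nonzero vector has fewer than $r_p$ zero entries. For example, identify $U$ with a set of real numbers and take the polynomials of degree less than $r_p$. Let $\mathbb R^S$ denote the space of vectors supported on $S$. By the definition of $q_i$,
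$$W_p\cap\mathbb R^{S(\tau)}=\{0\}\qquad\text{whenever }\dim\tau\ge d_p.\tag{2}$$

For $I\subseteq[m]$, we call $u\in U^I$ *feasible* if $\bigcap_{p\in I}K_{p,u_p}\ne\emptyset$. We identify $\bigotimes_{p\in I}\mathbb R^U$ with the space of functions on $U^I$, with standard basis $e_u=\bigotimes_pe_{u_p}$.

**Lemma 2.** *Let $I$ be rich. If $\omega\in\bigotimes_{p\in I}W_p$ is supported on feasible tuples, then $\omega=0$.*

*Proof.* Regard each quotient map $\mathbb R^U\to\mathbb R^U/W_p$ as a cochain complex in degrees $0$ and $1$. Let
$$T^\bullet=\bigotimes_{p\in I}\big(\mathbb R^U\to\mathbb R^U/W_p\big)$$
be their tensor product, with differential $\delta$. The space $T^j$ is the direct sum of the spaces
$$T_{J,u}=\bigotimes_{p\in J}(\mathbb R^U/W_p)\ \otimes\bigotimes_{p\in I\setminus J}\mathbb Re_{u_p}\qquad(J\subseteq I,\ |J|=j,\ u\in U^{I\setminus J}).$$
The map $\delta$ sends $T_{J,u}$ into the sum of the spaces obtained by adding one index $p$ to $J$ and deleting the entry $u_p$. Our assumption on $\omega$ gives $\omega\in T^0$ and $\delta\omega=0$.

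To $u\in U^{I\setminus J}$ we attach two subcomplexes of the cube:
$$A(u)=P\Big(\bigcap_{p\in I\setminus J}K_{p,u_p}\Big)\ \subseteq\ B(u)=\bigcap_{p\in I\setminus J}P_{\rm sat}(u_p).$$
Both are the whole cube when $J=I$, and both can only grow when an entry of $u$ is deleted. Let $C_i$ denote real cellular chains, with boundary $\partial$, and put
$$\mathcal A^j_i=\bigoplus_{|J|=j,\,u}T_{J,u}\otimes C_i(A(u))\ \subseteq\ \mathcal B^j_i=\bigoplus_{|J|=j,\,u}T_{J,u}\otimes C_i(B(u)).$$
The maps $\delta$ and $\partial$ commute, and they preserve both $\mathcal A$ and $\mathcal B$. Let $\epsilon:\mathcal B_0^j\to T^j$ be the map that sends every vertex of the cube to $1$. Then $\epsilon\delta=\delta\epsilon$ and $\epsilon\partial=0$. We need two exactness properties.

(a) *Let $a\in\mathcal A^j_i$. Suppose that $\partial a=0$ if $i\ge1$, and that $\epsilon a=0$ if $i=0$. Then $a\in\partial\mathcal A^j_{i+1}$.*

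This holds because each $A(u)$ is empty or acyclic, by Lemma 1.

(b) *If $b\in\mathcal B^i_i$ and $\delta b=0$, then $b\in\delta\mathcal B^{i-1}_i$, where $\mathcal B^{-1}_0=0$.*

To see this, group the summands by faces:
$$\mathcal B_i^\bullet\cong\bigoplus_{\dim\tau=i}\ \bigotimes_{p\in I}\big(\mathbb R^{S(\tau)}\to\mathbb R^U/W_p\big).$$
By (2) and richness, at least $i+1$ factors of each summand are injective maps. These factors have no cohomology in degree $0$. By the Künneth formula, the summand has no cohomology in degrees at most $i$. This proves (b).

For each feasible $u\in U^I$, choose a vertex $\sigma_u$ of $A(u)$, and let
$$a_0=\sum_u\omega(u)\,e_u\otimes\sigma_u\in\mathcal A_0^0.$$
Then $\epsilon a_0=\omega$ and $\epsilon\delta a_0=\delta\omega=0$. By (a), $\delta a_0=\partial a_1$ for some $a_1\in\mathcal A_1^1$. If $\delta a_{i-1}=\partial a_i$, then $\partial\delta a_i=\delta\delta a_{i-1}=0$, so (a) applies again. We obtain $a_i\in\mathcal A_i^i$ with
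$$\delta a_i=\partial a_{i+1}\qquad(i=0,\dots,n).$$
Here $a_{n+1}=0$, since the cube has no face of dimension $n+1$.

We now descend in $\mathcal B$, and construct $b_i\in\mathcal B_i^{i-1}$ with
$$a_i=\partial b_{i+1}+\delta b_i.\tag{3}$$
For $i=n+1$, take $b_{n+2}=b_{n+1}=0$. If (3) holds for $i+1$, then
$$\delta(a_i-\partial b_{i+1})=\partial(a_{i+1}-\delta b_{i+1})=\partial\partial b_{i+2}=0,$$
and (b) provides $b_i$. Finally $b_0=0$, so $\omega=\epsilon a_0=\epsilon\partial b_1=0$. □

*Proof of Theorem 4.* Choose a complement $W_p'$ of each $W_p$ in $\mathbb R^U$. Then
$$\mathbb R^{U^m}=\bigoplus_{I\subseteq[m]}E_I,\qquad E_I=\bigotimes_{p\in I}W_p\otimes\bigotimes_{p\notin I}W'_p,$$
and $\dim E_I=|U|^m\Pr[\mathbf I=I]$.

Suppose that (1) fails. By comparing dimensions, some nonzero $\omega\in\bigoplus_{I\text{ rich}}E_I$ is supported on feasible tuples. Let $I$ be minimal, under inclusion, such that the component $\omega_I$ is nonzero. Choose linear functionals $g_p$ for $p\notin I$, each vanishing on $W_p$, such that applying them in the positions outside $I$ does not annihilate $\omega_I$.

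Apply these functionals to $\omega$. They annihilate every $\omega_{I'}$ with $I'\not\subseteq I$, and $\omega_{I'}=0$ for $I'\subsetneq I$. So the result is a nonzero element of $\bigotimes_{p\in I}W_p$. It is supported on restrictions of feasible tuples, which are feasible. This contradicts Lemma 2. □

*Proof of Theorem 1.* Let $U$ consist of the applications of $f$ to all ordered lists of $k$ literals on distinct variables. The fraction of $U$ for which a face $\tau$ is not satisfiable depends only on $\dim\tau$, and it is nondecreasing in $\dim\tau$. Comparing sampling with and without replacement gives $q_i=q_f(i/n)+O(1/n)$, uniformly in $i$.

Choose an integer $s$ and $\eta>0$ such that
$$(1+\eta)\sum_{h=0}^{s-1}\frac1{s\,q_f(h/s)}<\alpha.$$
For $h=0,\dots,s-1$, give the label $\lfloor hn/s\rfloor$ to a group of $\lceil(1+\eta)n/(s\,q_f(h/s))\rceil$ positions. Label the remaining positions arbitrarily. The expected number of elements of $\mathbf I$ in each group is $(1+\eta+o(1))n/s$. By the Chernoff bound, with probability $1-e^{-\Omega(n)}$ every group contains at least $n/s+1$ of them.

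In that case $\mathbf I$ is rich. Indeed, given $i$, take the largest $h\le s-1$ with $\lfloor hn/s\rfloor\le i$. Then $i\le(h+1)n/s$, and the groups $0,\dots,h$ supply at least $(h+1)(n/s+1)\ge i+1$ elements. None of this depends on the local form, so Theorem 4 completes the proof. □

## 4 A weight rule that reaches density $2^k/(2ek)$

In this section we prove Theorem 2. Let $\varphi$ be a random $k$-CNF with $m\le2^kn/(2ek)$ clauses, where $k\ge22$. We call the negative literals with coefficient $-1$, and their variables, *marked*. The *truncation* of a clause consists of its positive and marked literals.

**Example 4.** *For $c=x_1\vee\overline x_2\vee\overline x_3\vee x_4\vee\overline x_5$, the inequality is $3y_1-y_2-y_3+3y_4>0$.*

For $Z\subseteq[n]$, call a clause *active* if all its positive variables lie in $Z$. Call $Z$ *closed* if it contains the marked variables of every active clause. We will give a large positive value to all variables outside a small closed set. The active clauses will then be handled by pure literals.

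**Lemma 3.** *W.h.p. there is a closed set with at most $n/(2k)$ active clauses.*

*Proof.* Let $v=\lfloor n/k\rfloor$. We build sets $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_v$, adding one variable at a time. At time $i$, we reveal all clauses that are active for $Z_i$. If one of them has a marked variable outside $Z_i$, we add such a variable. Otherwise $Z_i$ is closed, and we add an arbitrary variable.

Let $q_i$ be the probability that a random clause is active for a fixed set of size $i$. Given the history at time $i$, the unrevealed clauses are independent and uniform among those not active for $Z_i$. Each is therefore revealed at time $i+1$ with probability $(q_{i+1}-q_i)/(1-q_i)$, whichever variable is added. Hence the number of clauses revealed by time $v$ has distribution $\mathrm{Bin}(m,q_v)$.

We have $q_v=2^{-k}(1+1/k)^k+o(1)$ and $(1+1/k)^k<e$. So w.h.p. fewer than $v/2$ clauses are revealed. They have fewer than $v$ marked variables in total, and thus some $Z_i$ with $i<v$ is closed. □

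**Lemma 4.** *W.h.p., in every nonempty collection of at most $n/(2k)$ truncated clauses of $\varphi$, some variable occurs with only one sign.*

*Proof.* Fix $s\le n/(2k)$ positions in $\varphi$, and put
$$z=ks/n\le1/2,\qquad t=2s/n=2z/k.$$
Call a sequence of $ks$ literals, forming $s$ clauses, *bad* if its set of positive variables equals its set of marked variables. Each sequence appears in the given positions with probability at most $((1+o(1))2^{-k})^s\,n^{-ks}$. We bound the number of bad sequences, giving weight $1/n$ to each choice of a variable. A bad sequence is specified by the following data.

1. The number $r_i\in\{0,1,2\}$ of marked literals in each clause. Call a clause *short* if $r_i<2$, and let $b$ be the number of short clauses.
2. The list of the $r=\sum_i r_i$ marked variables. Let $W$ be the set of its entries, so that $|W|/n\le t$.
3. For each of the $ks$ slots, either the statement that it is negative, or a variable of $W$ that occurs there positively.
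4. The variables in the unmarked negative slots.

The choices in item 4 have total weight at most $1$.

In item 3, the choices for a short clause have weight at most $t^k$ if $r_i=0$, and at most $kt^{k-1}$ if $r_i=1$. At least $\max(|W|-kb,0)$ variables of $W$ must then still occur positively in the other clauses. Choosing a slot for one of them has weight at most $ks/n=z$, and every other slot has weight at most $1+t$. So the choices for the clauses that are not short have weight at most
$$z^{\max(|W|-kb,\,0)}(1+t)^{ks}\le z^{\frac78(|W|-kb)}e^{2zs}.$$

Next we sum $n^{-r}z^{\frac78|W|}$ over the lists in item 2. Each successive entry contributes at most $z^{7/8}$ if it is new, and at most $t$ if it is a repetition. The sum is therefore at most $\zeta^r$, where
$$\zeta=z^{7/8}+t\le(1+2/k)z^{7/8}<1.$$

Finally we sum over item 1. The total weight is at most $(e^{2z}G)^s$, where
$$G=\zeta^2+(k+1)t^{k-1}z^{-7k/8}\le(1+2/k)^2z^{7/4}+(k+1)(2/k)^{k-1}z^{k/8-1}\le1.2\,z^{7/4}.$$
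The last inequality uses $k\ge22$.

There are at most $(em/s)^s$ sets of positions, and $em2^{-k}/s\le1/(2z)$. Hence the expected number of bad collections of size $s$ is at most
$$\big((0.6+o(1))\,z^{3/4}e^{2z}\big)^s.$$
For large $n$ the base is below $0.98$ for all $z\le1/2$, and it tends to $0$ for each fixed $s$. So the sum over $s$ tends to $0$. □

*Proof of Theorem 2.* Assume the conclusions of Lemmas 3 and 4, and let $Z$ be the closed set. The rows of the active clauses are supported in $Z$.

We claim that every collection of active clauses is strictly feasible. By Lemma 4, some variable occurs in their truncations with only one sign. Remove the clauses whose truncations contain it, and satisfy the other rows by induction. Then give this variable a sufficiently large value of the appropriate sign. This proves the claim.

Fix $y$ on $Z$ so that all active rows are positive, and set $y_j=H$ for $j\notin Z$. A clause $c$ that is not active has a positive variable outside $Z$. For large $H$, it satisfies $w^*(c)y\ge3H-2H-C$, where $C$ does not depend on $H$. Thus $\varphi$ is strictly feasible for $w^*$.

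It remains to treat the full rule. The integer system $w^*(c)y\ge1$ $(c\in\varphi)$ is feasible. By Cramer's rule and Hadamard's inequality, it has a solution with $\|y\|_\infty\le(9k+1)^{n/2}$. The additional coefficients change each row value by at most $k(10k)^{-n}(9k+1)^{n/2}<1$, so all rows stay positive. □

## 5 Repeatedly finding linear autark assignments

In this section we prove Theorem 3. As Example 1 shows, a step can satisfy a clause whose row vanishes on it, and then convexity is lost. We show that a random formula has only few clauses that are satisfied in this way.

Fix a full rule $w$. We allow formulas to contain unit clauses $x_j$ and $\overline x_j$, with rows $e_j$ and $-e_j$. The following facts are immediate from Definition 3.

(F1) A run for $\psi\wedge c$ is a run for $\psi$. A run for $\psi$ that makes no literal of $c$ false is a run for $\psi\wedge c$.

(F2) If $y$ is a step from $X$ and $X'\subseteq X$, then the restriction of $y$ to $X'$, padded with zeros, is a step from $X'$.

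Fix $\rho>0$. A step is *small* if its support has at most $\rho n$ elements. A *phase* consists of any number of small steps followed by one arbitrary step. Zero steps are allowed.

The *greedy run* performs its $i$th phase as follows. It takes nonzero small steps as long as there are any, and reaches a set $X_i^-$. The steps from $X_i^-$ form a polyhedral cone, and the run takes a generic point $y^{(i)}$ of its relative interior. This leads to a set $X_i$. Any coordinate or row of $\psi[X_i^-]$ that vanishes at $y^{(i)}$ vanishes on the entire cone.

**Lemma 5.** (i) *In any run divided into phases, the sets before and after the last step of phase $i$ contain $X_i^-$ and $X_i$, respectively. In particular, $X_i^-$ and $X_i$ depend only on $\psi$.*

(ii) *If $w$ solves $\psi$, then $X_L=\emptyset$ for $L=\lceil1/\rho\rceil$.*

*Proof.* (i): By induction, the given run starts phase $i$ at a superset of $X_i^-$. By (F2), each of its small steps restricts to a small step from $X_i^-$, which must be zero. Its last step restricts to a step from $X_i^-$, which vanishes on $X_i$.

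(ii): Suppose that $X_i^-\ne\emptyset$. In a run that ends at $\emptyset$, take the first step whose support meets $X_i^-$. It restricts to a nonzero step from $X_i^-$, and this step is not small. Hence $y^{(i)}$ assigns more than $\rho n$ variables. □

A clause $c$ is *critical in phase $i$* if it belongs to $\psi[X_i^-]$, meets $\operatorname{supp}(y^{(i)})$, and has $w(c)y^{(i)}=0$. This property also depends only on $\psi$. Let $\Lambda_i(\psi)$ be the set of literals that are made true by some run with $i$ phases. By (F1), adding clauses can only shrink $\Lambda_i(\psi)$.

**Lemma 6.** *If $c=\ell_1\vee\dots\vee\ell_k$ is critical in phase $i$ for $\psi\wedge c$, then for some $j$,*
$$\ell_j\in\Lambda_i(\psi)\setminus\Lambda_i\Big(\psi\wedge\bigwedge_{h\ne j}\ell_h\Big).$$

*Proof.* The step $y^{(i)}$ touches $c$, and the rule is full. So $y^{(i)}$ makes some $\ell_j$ true, and $\ell_j\in\Lambda_i(\psi)$ by (F1).

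Suppose that a run with $i$ phases for $\psi\wedge\bigwedge_{h\ne j}\ell_h$ also makes $\ell_j$ true. It makes no literal of $c$ false, so it is a run for $\psi\wedge c$. By Lemma 5(i), it leaves the variables of $c$ unassigned until its last step $y$. The restriction of $y$ to $X_i^-$ is then a step for $\psi\wedge c$ with $w(c)y>0$. This is impossible, since $w(c)$ vanishes on all steps from $X_i^-$. □

Lemma 6 will be applied after adding a few random unit clauses. The next lemma, due to Friedgut [8], shows that this is harmless. We include a proof.

**Lemma 7.** *Fix an integer $\theta\ge0$ and $\gamma>0$, and let $S\subseteq\{0,1\}^n$. Suppose that, with probability at least $\gamma$, no element of $S$ satisfies $\theta$ independent random unit clauses. Then w.h.p., uniformly in $S$, no element of $S$ satisfies $\Omega(n)$ independent random $k$-clauses.*

*Proof.* If $\theta=0$, then $S$ is empty. Otherwise, take $\theta$ lists, each of $k$ independent random literals. Consider the event that all $k^\theta$ ways of choosing one literal from each list give unit clauses that exclude $S$. Applying Jensen's inequality once for each list shows that it has probability at least $\gamma^{k^\theta}$. On this event, no element of $S$ satisfies the $\theta$ disjunctions. Requiring distinct variables in each list changes the probability by $O(1/n)$. Now split the $\Omega(n)$ clauses into groups of size $\theta$. □

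We also need a standard sparsity estimate. We write $c\cap Y$ for the set of variables of $c$ that lie in $Y$.

**Lemma 8.** *For all $\alpha,\gamma>0$ there is $\rho>0$ such that a random $k$-CNF $\varphi$ of density $\alpha$ w.h.p. has the following properties.*

(i) *Every $Y\subseteq[n]$ with $|Y|\le\rho n$ satisfies $\sum_{c\in\varphi}\max(|c\cap Y|-1,0)\le(1+\gamma)|Y|$.*

(ii) *The incidence graph of variables and clauses has at most $\sqrt n$ cycles that pass through at most $1/\gamma$ variables.*

*Proof.* Fix $Y$ of size $v\ge1$, and put $t=v/n$. For a random clause $c$, we have $\Pr[|c\cap Y|=h]\le\binom kht^h$. Hence
$$\mathbb E\big[t^{-\max(|c\cap Y|-1,0)}\big]\le1+2^kt.$$
By Markov's inequality, $Y$ violates (i) with probability at most $t^{(1+\gamma)v}e^{\alpha2^kv}$. There are at most $(e/t)^v$ sets of size $v$, and
$$\sum_{1\le v\le\rho n}\big(e^{1+\alpha2^k}(v/n)^\gamma\big)^v=o(1)$$
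if $\rho$ is small. For (ii), the expected number of such cycles is $O(1)$. □

*Proof of Theorem 3.* Choose $\alpha_1$ with $\alpha_0<\alpha_1<\alpha$. Let $\varphi^+$ be the random formula of density $\alpha$, and let $\varphi$ consist of its first $m=\lfloor\alpha_1n\rfloor$ clauses. Let $\gamma>0$ be small. Take $\rho$ from Lemma 8 for $\alpha_1$ and $\gamma$, and let $L=\lceil1/\rho\rceil$. Let $\varphi_\theta$ be obtained from $\varphi$ by adding $\theta$ independent random unit clauses.

*Few clauses are critical.* Let $\psi_\theta$ be $\varphi_\theta$ without its first $k$-clause, and put
$$\lambda_i(\theta)=\mathbb E|\Lambda_i(\psi_\theta)|/(2n)\in[0,1].$$
The literals of the omitted clause are independent of $\psi_\theta$. They are within total variation distance $O(1/n)$ of $k$ independent uniform literals. By Lemma 6, this clause is critical for $\varphi_\theta$ in one of the first $L$ phases with probability at most
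$$k\sum_{i=1}^L\big(\lambda_i(\theta)-\lambda_i(\theta+k-1)\big)+O(1/n).\tag{4}$$
The same bound holds for every $k$-clause, by symmetry.

For a constant $N$, the sums in (4) telescope over $\theta=0,k-1,\dots,(N-1)(k-1)$. So for one of these values, (4) is at most $kL/N+o(1)$. Take $N$ large and fix this bounded value of $\theta$. Then the expected number of critical clauses in the first $L$ phases is at most $\gamma^2n$. With probability at least $1-\gamma$, their number is at most $\gamma n$.

*The unit clauses are harmless.* Let $S$ be the set of assignments produced by the runs for $\varphi$ that end at $\emptyset$. If $w$ solves $\varphi^+$, then some element of $S$ satisfies the $\Omega(n)$ clauses of $\varphi^+$ outside $\varphi$. If some element of $S$ satisfies the unit clauses, then $w$ solves $\varphi_\theta$. Both statements follow from (F1). Conditioning on $\varphi$ and applying Lemma 7, we get
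$$\Pr[w\text{ solves }\varphi^+]\le\Pr[w\text{ solves }\varphi_\theta]+\gamma+o(1).\tag{5}$$

*Deleting few clauses gives strict feasibility.* Suppose that $w$ solves $\varphi_\theta$, that at most $\gamma n$ clauses are critical in the first $L$ phases, and that $\varphi$ has the properties in Lemma 8. By Lemma 5, the greedy run ends at $\emptyset$ within $L$ phases. Delete the critical clauses from $\varphi$.

Consider one of the initial small steps $y$ of a phase, taken from a set $X$, and let $Y=\operatorname{supp}(y)$. Call a clause of $\varphi[X]$ *tight* if it meets $Y$ and $w(c)y=0$. A tight clause has at least two variables in $Y$. Form the incidence graph between $Y$ and the tight clauses. By Lemma 8(i), a connected component with variable set $Y'$ has at most $\gamma|Y'|+1$ independent cycles. So it becomes a forest after we delete at most that many clauses.

Over all these steps, the sets $Y'$ are disjoint. At most $\gamma n$ of them have more than $1/\gamma$ elements, and by Lemma 8(ii) at most $\sqrt n$ of the other components contain a cycle. Thus, counting the critical clauses, we can make all these graphs forests by deleting at most $4\gamma n$ clauses in total.

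In such a forest, every clause has degree at least $2$. Hence every nonempty set of remaining tight clauses has a variable of $Y$ that occurs in exactly one of them. Their rows, restricted to $Y$, are therefore linearly independent. We can perturb $y$ within $\mathbb R^Y$ so that these rows become positive and the rows that were positive stay positive.

Let $\tilde y^1,\tilde y^2,\dots$ be all the steps of the run, after these perturbations. Each remaining clause has a positive row value at the first step that touches it, and value zero at all earlier steps. For small $\xi>0$, the vector $\sum_h\xi^h\tilde y^h$ thus makes all remaining rows positive.

*Conclusion.* Take $\gamma$ so small that $\alpha_1-4\gamma>\alpha_0$. Then deleting a fixed set of at most $4\gamma n$ positions from $\varphi$ leaves at least $\lfloor\alpha_0n\rfloor$ independent random clauses. By hypothesis, they are strictly feasible with probability at most $e^{-\kappa n}$, where $\kappa>0$ does not depend on $\gamma$. If $\gamma$ is small enough, there are at most $e^{\kappa n/2}$ sets of positions to consider. It follows that
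$$\Pr[w\text{ solves }\varphi_\theta]\le\gamma+o(1).$$
By (5), $w$ solves $\varphi^+$ with probability at most $2\gamma+o(1)$. Since $\gamma$ can be arbitrarily small, the theorem follows. □
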